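# Sharp Safety Factors For Acceleration Without Smoothness Priors Or Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameter-free version of NAG-free runs Nesterov's method with the smoothness parameter replaced by the largest ratio $\|\Delta g\|/\|\Delta x\|$ seen so far, where $\Delta g$ and $\Delta x$ are differences of consecutive gradients and iterates. We ask by what factor such an estimate must be inflated to guarantee convergence on all smooth strongly convex functions with condition number $\kappa$. Without inflation, the method can fail on an open set of initial points, already in three dimensions with $\kappa=78$. The required factor is $\Theta(\kappa^{1/4})$. For the Rayleigh quotient it is $\Theta(\kappa^{1/2})$. For the quotient $\|\Delta g\|^2/\langle\Delta g,\Delta x\rangle$, one constant works for every $\kappa$, and the smallest such constant is exactly $3/2$. With this estimator we prove global linear convergence and local acceleration. Adding one test on the gradient norm gives $O(\sqrt\kappa\log(\kappa/\varepsilon))$ complexity with no function values, backtracking, restarts or problem parameters.

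## 1 Introduction

Nesterov's accelerated gradient method (NAG) is tuned by a smoothness parameter $L$ and a strong convexity parameter $m$. The NAG-free method of Cavalcanti et al. [2025] estimates $m$ by the running minimum of $\|\Delta g\|/\|\Delta x\|$. Given an upper bound on $L$, they prove global linear convergence and local acceleration. Most of their experiments, however, use their Algorithm 2, which also estimates $L$ by the running maximum of the same ratio. They leave its analysis open.

An observed ratio is only a lower bound on $L$, so some margin should be needed. Without momentum a constant margin suffices: Malitsky and Mishchenko [2020] prove convergence of gradient descent with steps capped at half the reciprocal of this ratio. Latafat et al. [2023] refine their rule using local cocoercivity.

Accelerated methods have relied on more information. The line-search-free methods of Li and Lan [2023], Suh and Ma [2025] and Borodich and Kovalev [2026] measure curvature through Bregman divergences, which require function values. Zhang and Yan [2026] prove eventual linear convergence for methods of this type. UniXGrad [Kavis et al., 2019] uses only gradients but needs a diameter bound. For unknown $m$, restart-free accelerated rates were obtained by Kuruzov et al. [2026], using function values and backtracking, and by Benedetti et al. [2026], using $L$ and the optimal value. This suggests the following question.

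> *How large a safety factor does a secant estimate of $L$ need in the presence of Nesterov momentum?*

**Contributions** We answer this question for the three classical secant quotients.

1. **Sharp safety factors.** The required factors are $\Theta(\kappa^{1/2})$, $\Theta(\kappa^{1/4})$ and $3/2$. In particular, parameter-free NAG-free is not globally convergent, and no constant rescaling of its $L$-estimator repairs it.
2. **Acceleration from gradients alone.** With the third quotient and the factor $3/2$, NAG accelerates globally if $m$ is known, and locally if $m$ is estimated by a running minimum. A test on the gradient norm makes the acceleration global with both parameters unknown.

Our counterexamples start from roots-of-unity cycles, which Goujaud et al. [2023] used for the heavy-ball method after an example of Lessard et al. [2016]. Pokutta and Stellato [2026] use related spirals for NAG with known parameters. Here the cycles must also go undetected by the estimator and be reached from the method's own initialization.

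## 2 Problem statement

We minimize a function $f$ in the following class, and write $x^\star$ for its minimizer.

**Definition 2.1.** $\mathcal F(L,m)$ is the set of $m$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. Its condition number is $\kappa=L/m$.

For $x\ne y$, let $\Delta x=x-y$ and $\Delta g=\nabla f(x)-\nabla f(y)$. The Rayleigh, Lipschitz and cocoercivity quotients are

$$r(x,y)=\frac{\langle\Delta g,\Delta x\rangle}{\|\Delta x\|^2},\qquad c(x,y)=\frac{\|\Delta g\|}{\|\Delta x\|},\qquad \ell(x,y)=\frac{\|\Delta g\|^2}{\langle\Delta g,\Delta x\rangle}.\tag{1}$$

They satisfy $m\le r\le c\le\ell\le L$ [Nesterov, 2018, Section 2.1]. The reciprocals of $r$ and $\ell$ are the two step sizes of Barzilai and Borwein [1988].

> **Problem statement.** For each $q\in\{r,c,\ell\}$, determine how large $\theta$ must be for NAG to converge on all of $\mathcal F(L,m)$ when $L$ is replaced by $\theta$ times the running maximum of $q$.

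## 3 NAG-free with a safety factor

**Algorithm 1** NAG-free with quotients $q'\le q$ from (1) and safety factor $\theta\ge1$.

> **Input:** $x_0=y_0$
>
> Draw a probe $y\sim x_0+U[0,10^{-6}]^d$. Set $L_0\leftarrow\theta q(x_0,y)$ and $m_0\leftarrow q'(x_0,y)$.
>
> **for** $t=0,1,\dots$ **do**
>
> $\quad y_{t+1}\leftarrow x_t-\nabla f(x_t)/L_t$
>
> $\quad x_{t+1}\leftarrow y_{t+1}+\beta_t(y_{t+1}-y_t)$, where $\beta_t=\dfrac{\sqrt{L_t}-\sqrt{m_t}}{\sqrt{L_t}+\sqrt{m_t}}$
>
> $\quad L_{t+1}\leftarrow\max\{L_t,\ \theta q(x_{t+1},x_t)\}$
>
> $\quad m_{t+1}\leftarrow\min\{m_t,\ q'(x_{t+1},x_t)\}$
>
> **end for**

If $x_{t+1}=x_t$, the estimates are left unchanged. The choice $q'=q=c$, $\theta=1$ is Algorithm 2 of Cavalcanti et al. [2025]. We also consider the *known-$m$ variant*, in which $m_t\equiv m$. In every case,

$$m\le m_{t+1}\le m_t\le L_0/\theta,\qquad L_0\le L_t\le L_{t+1}\le\theta L.\tag{2}$$

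**Convergence intuition.** Two effects decide whether the method converges.

1. **Momentum hides curvature.** The iterates can travel quickly along a valley while bouncing between its walls. The long steps make $r$ and $c$ small. The quotient $\ell$ is unaffected, because it ignores the component of $\Delta x$ orthogonal to $\Delta g$.
2. **Missing function values can be paid for on average.** The usual proof for NAG needs a lower bound on one Bregman divergence between $x_t$ and $x_{t+1}$. Gradients reveal only the sum of the two divergences, $\langle\Delta g,\Delta x\rangle$. Along NAG iterates these sums telescope against squared gradients, which is enough when $\theta\ge3/2$.

## 4 Convergence guarantees

This section states the results and outlines their proofs. The complete proofs are in Section 5 and the appendices.

### 4.1 Safety factors

We call $\theta$ *safe* at $\kappa$ if $x_t\to x^\star$ for every dimension, every $f\in\mathcal F(L,m)$ with $L/m=\kappa$, every $x_0$ and every probe. We say that $\theta$ *fails* at $\kappa$ if some such $f$, in dimension at most five, has an open ball of initial points from which $\liminf_t\|x_t-x^\star\|>0$ for every probe.

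**Theorem 4.1.** *There is an absolute constant $\kappa_0$ such that the following hold for each $q'\le q$ and for the known-$m$ variant.*

1. *Let $q=r$. Every $\theta\ge9\kappa^{1/2}$ is safe. If $\kappa\ge\kappa_0$, every $\theta\in[1,\kappa^{1/2}/124]$ fails.*
2. *Let $q=c$. Every $\theta\ge2\kappa^{1/4}$ is safe. If $\kappa\ge\kappa_0$, every $\theta\in[1,\kappa^{1/4}/11]$ fails. Moreover, $\theta=1$ fails in dimension three for every $\kappa>77$.*
3. *Let $q=\ell$. Every $\theta\ge3/2$ is safe at every $\kappa$. Each $\theta\in[1,3/2)$ fails for all sufficiently large $\kappa$.*

*Proof sketch.* A family of energies with one parameter $\lambda$ treats $r$, $c$ and $\ell$ at $\lambda=-1$, $0$ and $1/2$, respectively. For $r$ and $c$, each step creates an error of relative size $\theta^{-1}$ and $\theta^{-2}$. This must be absorbed by the damping $1-\beta_t$, which can be as small as order $\kappa^{-1/2}$. For $\ell$ there is no such error. The cycles of Section 5 give matching failures. □

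### 4.2 Global convergence

For $\nu>0$, define the computable quantity

$$B_t(\nu)=24\Big(\frac{L_t}{\nu}\Big)^{23}\|\nabla f(x_0)\|^2\prod_{k<t}\Big(1-\frac{2\nu}{5\sqrt{L_km_k}}\Big).$$

**Theorem 4.2.** *Let $f\in\mathcal F(L,m)$, $q=\ell$ and $\theta\ge3/2$. Suppose $L_0\ge m_0\ge\dots\ge m_{t-1}\ge m$, however the $m_k$ are chosen. Then*

$$\|\nabla f(x_t)\|^2\le B_t(m).$$

By (2), each factor in the product is at most $1-2/(5\sqrt\theta\,\kappa)$. In the known-$m$ variant it is at most $1-2/(5\sqrt{\theta\kappa})$, an accelerated rate.

*Proof sketch.* We use a Lyapunov function that subtracts a multiple of $\|x_t-y_t\|^2$. Its decay is not enough by itself to bound the state at one time, but its running maximum after normalization is. Changes in the estimates cost a polynomial factor in total, because the estimates are monotone. □

If $\|\nabla f(x_t)\|^2>B_t(m_t)$, then Theorem 4.2 certifies that $m_t>m$. This allows a guess-and-check rule in the spirit of Nesterov [2013] and Benedetti et al. [2026].

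**Corollary 4.3.** *Take $(q',q,\theta)=(r,\ell,3/2)$. At the end of each iteration, halve $m_{t+1}$ if $\|\nabla f(x_{t+1})\|^2>B_{t+1}(m_{t+1})$. Then, for every $f\in\mathcal F(L,m)$ and $\varepsilon\in(0,1/2)$,*

$$\|\nabla f(x_t)\|\le\varepsilon\|\nabla f(x_0)\|\quad\text{for some }t=O\big(\sqrt\kappa\log(\kappa/\varepsilon)\big).$$

This method evaluates one gradient per iteration. It never evaluates $f$, rejects a step or resets its momentum.

### 4.3 Local acceleration

The test is not needed for local acceleration.

**Theorem 4.4.** *Let $f\in\mathcal F(L,m)$ be twice differentiable at $x^\star$. Run Algorithm 1 with $(q',q)=(r,\ell)$ and $\theta\ge3/2$. Then, from every initial point,*

$$\limsup_{t\to\infty}\|x_t-x^\star\|^{1/t}\le1-\frac1{6\sqrt{\theta\kappa}}.$$

*Proof sketch.* The estimate $L_t$ may stay below the top eigenvalue of the Hessian. An oscillating mode could then conceal a slow mode from the $m$-estimator. The bound on $\ell$ limits the amplitude of the oscillation, so $r$ overestimates the curvature of the slow mode by a factor of at most three. □

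## 5 Counterexamples

Fix $\mu\in(0,1)$ and put

$$\beta=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad \chi(\zeta)=1-\frac{\zeta^2}{(1+\beta)\zeta-\beta}=\frac{(1-\zeta)(\zeta-\beta)}{(1+\beta)\zeta-\beta}.\tag{3}$$

Take $n\le2$, $K$-th roots of unity $\zeta_1,\dots,\zeta_n\ne1$, and amplitudes $A_j>0$. Write $\chi_j=\chi(\zeta_j)$. In $\mathbb C^n=\mathbb R^{2n}$, define

$$\bar x_t=(A_j\zeta_j^t)_j,\qquad\bar g_t=(\chi_jA_j\zeta_j^t)_j,\qquad\bar y_{t+1}=\bar x_t-\bar g_t.$$

By (3), $\bar x_{t+1}=\bar y_{t+1}+\beta(\bar y_{t+1}-\bar y_t)$. These points therefore form a cycle of NAG with unit step. Consecutive points have a common quotient $\bar q\in\{\bar r,\bar c,\bar\ell\}$, computed from (1). For $M\ge1$, set

$$S(k)=\sum_jA_j^2\Big[\operatorname{Re}\big(\overline{(\chi_j-\mu)}\,(1-\zeta_j^k)\big)-\frac{|\chi_j-\mu|^2}{2M}|1-\zeta_j^k|^2\Big].\tag{4}$$

**Proposition 5.1.** *Suppose $S(k)>0$ for $0<k<K$. If $\theta\ge1$ and $\theta\bar q<1$, then $\theta$ fails in dimension $2n+1$ at every $\kappa>1+M/\mu$. This holds for each $q'\le q$ and for the known-$m$ variant.*

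The proof is in Appendix C. Three choices of cycle now give all the failures in Theorem 4.1.

### 5.1 A square: parameter-free NAG-free

Take $K=4$, $n=1$, $\zeta_1=i$, $A_1=1$, $\mu=1/16$ and $M=19/4$. Then $\beta=3/5$ and

$$\chi_1=\frac{58-40i}{73},\qquad\bar c^{\,2}=\frac{68}{73}<1,\qquad\chi_1-\mu=\frac{855-640i}{1168}.$$

Since $|\chi_1-\mu|^2<0.84$, we have $|\chi_1-\mu|^2/M<0.18$. Hence

$$S(1)>\tfrac{1495}{1168}-0.18,\qquad S(2)>\tfrac{1710}{1168}-0.36,\qquad S(3)>\tfrac{215}{1168}-0.18.$$

All three are positive. So for $q=c$, the factor $\theta=1$ fails in $\mathbb R^3$ whenever $\kappa>77$.

### 5.2 A hexagon: the constant 3/2

Take $K=6$, $\zeta_1=e^{i\pi/3}$, $\zeta_2=-1$, $A_1=1$ and $A_2=A$. As $\mu\to0$ and $M\to\infty$, we have $\chi_1\to e^{-i\pi/6}/\sqrt3$ and $\chi_2\to4/3$. Therefore

$$S(k)\to\frac1{\sqrt3}\Big(\cos\frac\pi6-\cos\frac{(2k+1)\pi}6\Big)+\frac43A^2\big(1-(-1)^k\big),\qquad\bar\ell\to\frac{1/3+64A^2/9}{1/2+16A^2/3}.$$

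The first term in the limit of $S(k)$ is positive for $1\le k\le4$. It vanishes at $k=5$, where the second term is positive.

The limit of $\bar\ell$ tends to $2/3$ as $A\to0$. Given $\theta<3/2$, choose $A>0$ so that this limit is below $1/\theta$. Proposition 5.1 then applies for small $\mu$ and large $M$.

### 5.3 A circular valley: the exponents 1/4 and 1/2

Let $K$ be a large multiple of four and let $\omega=2\pi/K$. Take

$$\zeta_1=e^{i\omega},\quad A_1=1,\qquad\zeta_2=i,\quad A_2=3\omega^2,\qquad M=4.$$

Choose $\mu$ so that $1-\beta=\omega^2/2$, which gives $\mu\sim\omega^4/16$. As $K\to\infty$,

$$\chi_1=\frac{|1-\zeta_1|^2-(1-\beta)(1-\zeta_1^{-1})}{1+\beta(1-\zeta_1^{-1})}=\omega^2-\tfrac32i\omega^3+O(\omega^4),\qquad\chi_2\to\frac{4-2i}5.$$

Write $D=|1-\zeta_1^k|$, so that $\operatorname{Re}(1-\zeta_1^k)=D^2/2$. Uniformly in $k$, the first summand of (4) is at least

$$\big(\tfrac12-o(1)\big)\omega^2D^2-\big(\tfrac32+o(1)\big)\omega^3D.\tag{5}$$

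If $4\mid k$ and $0<k<K$, then $D\ge(4-o(1))\omega$. In this case (5) is positive and the second summand is zero. If $4\nmid k$, then (5) is at least $-(9/8+o(1))\omega^4$, while the second summand is at least $9\omega^4(2/5-1/5-o(1))$. Thus $S(k)>0$ for $0<k<K$ once $K$ is large.

Between consecutive points,

$$\|\Delta x\|^2\sim\omega^2,\qquad\langle\Delta g,\Delta x\rangle\sim\tfrac{77}5\omega^4,\qquad\|\Delta g\|^2\sim\tfrac{72}5\omega^4.$$

Given a large $\kappa$, take the largest such $K$ with $1+4/\mu<\kappa$. Then $\omega^2\sim8\kappa^{-1/2}$, so

$$\bar r\sim123.2\,\kappa^{-1/2},\qquad\bar c^{\,2}\sim115.2\,\kappa^{-1/2}.$$

Since $123.2<124$ and $115.2<11^2$, Proposition 5.1 gives the remaining failures.

## 6 Conclusion

The three secant quotients coincide in one dimension, but under Nesterov momentum they need very different safety factors. Only the cocoercivity quotient admits a factor independent of the problem, and the best such factor is $3/2$. Using it in NAG-free costs one additional inner product per iteration.

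The analysis has limitations. The exponent $23$ in Theorem 4.2 is not optimized, so the test in Corollary 4.3 is conservative, and we have not evaluated it numerically. The proof also uses the monotonicity of $L_t$. We do not know whether the threshold $3/2$ persists when the step size may grow again, or for composite objectives.

## References

M. Barré, A. Taylor, and A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. In *COLT*, 2020.

J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 8(1):141–148, 1988.

E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi, and L. Zanni. Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees. arXiv:2612.34960, 2026.

E. Borodich and D. Kovalev. Nesterov finds GRAAL: Optimal and adaptive gradient method for convex optimization. In *ICLR*, 2026.

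J. V. Cavalcanti, L. Lessard, and A. C. Wilson. Adaptive acceleration without strong convexity priors or restarts. arXiv:2506.13033, 2025.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. In *NeurIPS*, 2019.

I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.

P. Latafat, A. Themelis, L. Stella, and P. Patrinos. Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient. arXiv:2301.04431, 2023.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

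T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082, 2023.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. In *ICML*, 2020.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

Y. Nesterov. *Lectures on convex optimization*. Springer, 2018.

S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.

J. J. Suh and S. Ma. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. arXiv:2505.11670, 2025.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

W. Zhang and M. Yan. Linear convergence of adaptive accelerated gradient methods: A unified framework. arXiv:2611.27366, 2026.

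## A Global convergence

Normalize $x^\star=0$ and $f(x^\star)=0$. With $g_t=\nabla f(x_t)$, define

$$F_t=\frac{f(x_t)}{L_t},\qquad p_t=\frac{g_t}{L_t},\qquad h_t=\frac{g_{t+1}-g_t}{L_{t+1}},\qquad\delta_t=1-\frac{L_t}{L_{t+1}},\qquad\gamma_t=1-\beta_t.$$

Let $u_t=x_t-y_t$, $w_t=y_{t+1}-y_t$ and $s_t=x_{t+1}-x_t$. The updates become

$$w_t=u_t-p_t,\qquad u_{t+1}=\beta_tw_t,\qquad s_t=u_{t+1}-p_t,\qquad p_{t+1}-p_t=h_t-\delta_tp_t.\tag{6}$$

The sequence $\gamma_t$ is nonincreasing, and $\gamma_t\ge\sqrt{m_t/L_t}$.

### A.1 A common energy inequality

Consider the inequality

$$\frac{f(x_{t+1})-f(x_t)}{L_{t+1}}\le\langle p_{t+1},s_t\rangle+\lambda\langle h_t,s_t\rangle-\frac{1+\lambda}2\|h_t\|^2+\alpha\|s_t\|^2.\tag{7}$$

By convexity, its left side is at most $\langle p_{t+1},s_t\rangle$. The bound $L_{t+1}\ge\theta q(x_{t+1},x_t)$ makes the sum of the other terms nonnegative in each of the following cases.

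| Quotient | Consequence of the bound | $(\lambda,\alpha)$ |
|---|---|---|
| $r$ | $\theta\langle h_t,s_t\rangle\le\Vert s_t\Vert^2$ | $(-1,\ 1/\theta)$ |
| $c$ | $\theta\Vert h_t\Vert\le\Vert s_t\Vert$ | $(0,\ 1/(2\theta^2))$ |
| $\ell$, with $\theta\ge3/2$ | $\frac32\Vert h_t\Vert^2\le\langle h_t,s_t\rangle$ | $(1/2,\ 0)$ |

If $L_{t+1}\ge L$, then (7) also holds with $(\lambda,\alpha)=(0,0)$. This follows from the standard inequality $f(x_t)\ge f(x_{t+1})-\langle g_{t+1},s_t\rangle+\|g_{t+1}-g_t\|^2/(2L)$.

**Lemma A.1.** *Let $E_t=F_t+\frac{1+\lambda}2\|w_t\|^2-\frac{\lambda\beta_t}2\|u_t\|^2$. If (7) holds at time $t$, then*

$$E_{t+1}\le E_t-\frac{(1-\beta_t^2)(1+\lambda\gamma_t)}2\|w_t\|^2-\frac{1-\lambda(1+\beta_t)}2\|p_t\|^2+\alpha\|s_t\|^2+R_t,\tag{8}$$

*where*

$$R_t=\delta_t\langle p_t,\lambda s_t-(1+\lambda)h_t\rangle+\frac{1+\lambda}2\delta_t^2\|p_t\|^2-\frac\lambda2(\beta_{t+1}-\beta_t)\|u_{t+1}\|^2.$$

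*Proof.* Since $f\ge0$ and $L_{t+1}\ge L_t$, the difference $F_{t+1}-F_t$ is at most the left side of (7). By (6), the right side of (7) is the sum of $\alpha\|s_t\|^2$, the first two terms of $R_t$, and

$$\langle p_{t+1},s_t\rangle+\lambda\langle p_{t+1}-p_t,s_t\rangle-\frac{1+\lambda}2\|p_{t+1}-p_t\|^2.$$

Substitute $s_t=u_{t+1}-p_t$. The terms in $\langle p_{t+1},p_t\rangle$ cancel, and this expression becomes

$$\frac{1+\lambda}2\big(\|u_{t+1}\|^2-\|w_{t+1}\|^2\big)-\lambda\langle p_t,u_{t+1}\rangle-\frac{1-\lambda}2\|p_t\|^2.$$

Now use $u_{t+1}=\beta_tw_t$ and $2\langle p_t,w_t\rangle=\|u_t\|^2-\|w_t\|^2-\|p_t\|^2$. In the resulting bound on $E_{t+1}-E_t-R_t$, the terms in $\|u_t\|^2$ and $\|w_{t+1}\|^2$ cancel. The coefficient of $\|p_t\|^2$ is as claimed, and that of $\|w_t\|^2$ is

$$\tfrac12\big[(1+\lambda)(\beta_t^2-1)+\lambda\beta_t-\lambda\beta_t^3\big]=-\tfrac12(1-\beta_t^2)(1+\lambda\gamma_t).\qquad\square$$

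### A.2 Safe factors for $r$ and $c$

*Proof of the safety claims in Theorem 4.1, parts 1 and 2.* If $L_t\ge L$ for some $t$, use $(\lambda,\alpha)=(0,0)$ from then on. Otherwise $\gamma_t\ge\kappa^{-1/2}$ for all $t$, and we use the table. The assumed bounds on $\theta$ then give $2\alpha\le\gamma_t/4$.

In all these cases $E_t\ge0$. When $\lambda=0$, both dissipation coefficients in (8) are at least $\gamma_t/2$. When $\lambda=-1$, we have $\theta\ge9$, so (2) gives $\beta_t\ge1/2$, and both coefficients are at least $3\gamma_t/8$.

Put $Q_t=\|w_t\|^2+\|p_t\|^2$. We have $\|s_t\|^2\le2Q_t$ and $\|\lambda s_t-(1+\lambda)h_t\|\le\|s_t\|$. By (2), both $\delta_t$ and $\beta_{t+1}-\beta_t$ tend to zero. Hence

$$E_{t+1}\le E_t-\big(\gamma_t/8-o(1)\big)Q_t.$$

Since $\inf_t\gamma_t>0$, it follows that $\sum_tQ_t<\infty$. Thus $g_t\to0$, and so $x_t\to x^\star$. □

### A.3 The rate for $\ell$

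Theorem 4.2 implies the safety claim in part 3 of Theorem 4.1. For known $L$, related estimates with an overestimated $m$ appear in Barré et al. [2020].

*Proof of Theorem 4.2.* Neither side of the claim depends on $m_k$ for $k\ge t$. We may therefore assume that the hypothesis holds at all times. Take $(\lambda,\alpha)=(1/2,0)$, and define $z_t=\gamma_ty_t+u_t=\gamma_tx_t+\beta_tu_t$ and

$$V_t=E_t+\tfrac14\big(\|z_t\|^2-\beta_t\|u_t\|^2\big)=F_t+\tfrac34\|w_t\|^2+\tfrac14\|z_t\|^2-\tfrac{\beta_t}2\|u_t\|^2.$$

*Step 1: descent.* Let $\tau_t=\gamma_{t+1}/\gamma_t\in(0,1]$. By (6), $z_{t+1}=\tau_t(z_t-p_t)+(1-\tau_t)u_{t+1}$. Therefore

$$\|z_{t+1}\|^2\le\|z_t-p_t\|^2+(1-\tau_t)\|w_t\|^2,$$

$$\|z_t-p_t\|^2=\|z_t\|^2-2\gamma_t\langle x_t,p_t\rangle+\beta_t\big(\|w_t\|^2-\|u_t\|^2\big)+\gamma_t\|p_t\|^2.$$

Combine these with (8) and $\beta_{t+1}\ge\beta_t$. The terms $\pm\frac14\gamma_t\|p_t\|^2$ cancel. Apart from the error involving $\tau_t$, the coefficient of $\|w_t\|^2$ is $-\gamma_t(2-\gamma_t)(1+2\gamma_t)/4\le-\gamma_t/2$.

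The inequality $\frac32\|h_t\|^2\le\langle h_t,s_t\rangle$ is equivalent to $\|s_t-3h_t\|\le\|s_t\|$, which bounds $R_t$. We obtain

$$V_{t+1}\le V_t-\frac{\gamma_t}2\big(\langle x_t,p_t\rangle+\|w_t\|^2\big)+R_t',\tag{9}$$

where

$$R_t'=\tfrac12\delta_t\|p_t\|\|s_t\|+\tfrac34\delta_t^2\|p_t\|^2+\tfrac14(1-\tau_t)\|w_t\|^2.$$

*Step 2: contraction.* Drop the index $t$, and put

$$a=\sqrt{m_t/L_t},\qquad\mu=m/L_t\le a^2,\qquad\rho=\frac{2\mu}{5a}=\frac{2m}{5\sqrt{L_tm_t}}.$$

Then $\gamma=2a/(1+a)$ and $\rho\le2a/5\le\gamma/2$. Young's inequality gives $\|z\|^2\le\frac{2\gamma^2}{1+\gamma}\|x\|^2+2\beta\|u\|^2$, so

$$V\le F+\tfrac34\|w\|^2+\frac{\gamma^2}{2(1+\gamma)}\|x\|^2.$$

Strong convexity gives $\langle x,p\rangle\ge F+\frac\mu2\|x\|^2$ and $F\ge\frac\mu2\|x\|^2$. Hence

$$\frac\gamma2\big(\langle x,p\rangle+\|w\|^2\big)-\rho V\ge\frac12\Big[\gamma\mu-\rho\Big(\mu+\frac{\gamma^2}{1+\gamma}\Big)\Big]\|x\|^2.$$

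The bracket is nonnegative, because for $0<a\le1$,

$$\rho\Big(a^2+\frac{\gamma^2}{1+\gamma}\Big)=\frac{\gamma\mu}5\Big(1+a+\frac4{1+3a}\Big)\le\gamma\mu.$$

So (9) yields $V_{t+1}\le(1-\rho_t)V_t+R_t'$.

*Step 3: control of the state.* Let $P_t=\prod_{k<t}(1-\rho_k)$ and $W_t=\max_{k\le t}V_k/P_k$. Since $u_0=0$, we have $W_t\ge V_0\ge0$. We claim that

$$\max\{\|u_t\|^2,\|w_t\|^2\}\le4P_tW_t.\tag{10}$$

The bound on $u_t$ implies the bound on $w_t$, because $\frac34\|w_t\|^2\le V_t+\frac12\|u_t\|^2$. The bound on $w_t$ implies the bound on $u_{t+1}$, because $\beta_t^2\le1-\rho_t$. This proves (10) by induction.

*Step 4: the cost of changing the estimates.* By (6) and (10), $\|p_t\|\le4\sqrt{P_tW_t}$ and $\|s_t\|\le6\sqrt{P_tW_t}$. Thus

$$R_t'\le(12\delta_t+12\delta_t^2+1-\tau_t)P_tW_t.$$

Since $P_t/P_{t+1}\le5/3$,

$$W_{t+1}\le\big(1+20\delta_t+20\delta_t^2+2(1-\tau_t)\big)W_t\le(1-\delta_t)^{-20}\tau_t^{-2}W_t.$$

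The product telescopes to

$$W_t\le(L_t/L_0)^{20}(\gamma_0/\gamma_t)^2V_0\le(L_t/m)^{21}V_0.$$

Finally, $f(x_0)\le\|g_0\|^2/(2m)$, $\|x_0\|\le\|g_0\|/m$ and $L_0\ge m$ give $V_0\le\frac32\|g_0\|^2/m^2$. Therefore $\|g_t\|^2\le16L_t^2P_tW_t\le B_t(m)$. □

*Proof of Corollary 4.3.* Suppose the value $\nu$ being tested satisfies $\nu\le m$. Then $f\in\mathcal F(L,\nu)$, and all earlier estimates are at least $\nu$. By Theorem 4.2 applied to this class, $\nu$ is not halved. Consequently $m/2\le m_t\le L$ for all $t$.

Partition time into the intervals $I_j=\{t:2^{j-1}m\le m_t<2^jm\}$, where $0\le j\le1+\log_2\kappa$. Suppose $t\in I_j$ has $N\ge1$ predecessors in $I_j$. Then $m_t$ was not halved. Since $L_k\le3L/2$ for all $k$,

$$\|g_t\|^2\le B_t(m_t)\le24(3\kappa)^{23}\exp\Big(-\frac{2^{j/2}N}{7\sqrt\kappa}\Big)\|g_0\|^2.$$

So $I_j$ contains at most $1+7\cdot2^{-j/2}\sqrt\kappa\log\big(24(3\kappa)^{23}\varepsilon^{-2}\big)$ iterations before the target is reached. Summing over $j$ proves the claim. □

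## B Local acceleration

*Proof of Theorem 4.4.* By Theorem 4.2, $x_t\to x^\star=0$. Let $L_\infty$ and $m_\infty$ be the limits of the estimates, and put

$$a=\sqrt{m_\infty/L_\infty}\ge(\theta\kappa)^{-1/2},\qquad\beta=\frac{1-a}{1+a},\qquad H=\nabla^2f(0)/L_\infty.$$

The state $X_t=(x_{t-1},x_t)$ satisfies $X_{t+1}=GX_t+o(\|X_t\|)$, where

$$G(x,x')=\big(x',\ (I-H)((1+\beta)x'-\beta x)\big).$$

If some $X_t$ vanishes, so do all later ones. Assume this does not happen.

Let $X$ be a limit point of $X_t/\|X_t\|$, and let $\hat s_k$ be the second component of $G^kX$ minus the first. Every step of the algorithm has $\frac32\ell\le L_\infty$ and $r\ge m_\infty$. Clear the denominators in these inequalities, divide by $\|X_t\|^2$ and pass to the limit. This shows that each $s=\hat s_k$ satisfies

$$\tfrac32\|Hs\|^2\le\langle Hs,s\rangle,\qquad a^2\|s\|^2\le\langle Hs,s\rangle.\tag{11}$$

We claim that $X$ lies in the spectral subspace $\mathcal S$ of $G$ for eigenvalues of modulus at most $1-a/6$. Suppose not, and let $\varrho>1-a/6$ be the largest modulus present in the spectral decomposition of $X$.

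The eigenvalues of $G$ are the roots of $\zeta^2=(1-\sigma)((1+\beta)\zeta-\beta)$, where $\sigma>0$ ranges over the eigenvalues of $H$. None equals $1$. The discriminant is $(1+\beta)^2(1-\sigma)(a^2-\sigma)$. For $\sigma\in[a^2,1]$, the roots have modulus $\sqrt{\beta(1-\sigma)}\le1-a$. For all other $\sigma$, they are real and distinct.

So the only possible eigenvalues of modulus $\varrho$ are $\pm\varrho$, and they are semisimple. By (3), they correspond to

$$\sigma_+=\frac{(1-\varrho)(\varrho-\beta)}{(1+\beta)\varrho-\beta}<1,\qquad\sigma_-=1+\frac{\varrho^2}{(1+\beta)\varrho+\beta}>1.$$

It follows that $\varrho^{-2k}\hat s_{2k}\to s=s_++s_-\ne0$, where $Hs_\pm=\sigma_\pm s_\pm$ and $s_+\perp s_-$. This limit also satisfies (11).

The first inequality in (11), together with $\sigma_->1$, gives $\sigma_-\|s_-\|^2\le2\sigma_+\|s_+\|^2$. The second then gives $a^2\|s\|^2\le3\sigma_+\|s_+\|^2$. Hence $\sigma_+\ge a^2/3$. Since $\varrho>\beta$, this forces $\varrho<1$, and so

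$$a^2/3\le\sigma_+\le(1-\varrho)(1-\beta)\le2a(1-\varrho).$$

This contradicts $\varrho>1-a/6$ and proves the claim.

Given $\varrho'>1-a/6$, choose $N$ with $\|G^N|_{\mathcal S}\|<(\varrho')^N$. All limit points of $X_t/\|X_t\|$ lie in $\mathcal S$, so $\|X_{t+N}\|\le(\varrho')^N\|X_t\|$ for all large $t$. Letting $\varrho'\downarrow1-a/6$ completes the proof. □

## C From cycles to objective functions

We use the interpolation theorem of Taylor et al. [2017]. It states that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a convex function with $M$-Lipschitz gradient if and only if

$$f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\frac1{2M}\|g_j-g_i\|^2\quad\text{for all }i,j.\tag{12}$$

The theorem extends to continuous data on a compact set: interpolate on increasing finite subsets with dense union, and apply the Arzelà–Ascoli theorem to the gradients.

*Proof of Proposition 5.1.* We first realize the cycle as an attracting orbit. We then add one coordinate that sets the estimates and steers the iterates towards that orbit.

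Adding $S(1)>0$ and $S(K-1)>0$ gives $\bar r>\mu$. Thus $\mu<\bar q<1/\theta\le M$.

*Step 1: a function carrying the cycle.* Put $\tilde g_t=\bar g_t-\mu\bar x_t$ and $\Phi=\frac12\langle\tilde g_0,\bar x_0\rangle$. Consider the triples $(\bar x_t,\tilde g_t,\Phi)$ for $0\le t<K$, together with $(0,0,0)$.

The slack in (12) from $\bar x_t$ to $\bar x_{t+k}$ is $S(k)>0$. Between the origin and a cycle point, the slack in either direction is

$$\tfrac12\big(\langle\tilde g_0,\bar x_0\rangle-\|\tilde g_0\|^2/M\big)=\frac1{2K}\sum_{k=0}^{K-1}S(k)>0.$$

Extend the data affinely to a small closed ball around each $\bar x_t$, and by $\frac12(1/\theta-\mu)\|\xi\|^2$ to a small closed ball around the origin. Inequality (12) holds within each ball. It holds between different balls by strictness, if the balls are small enough.

Interpolating and adding $\frac\mu2\|\xi\|^2$ gives $\psi\in\mathcal F(M+\mu,\mu)$ with

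$$\nabla\psi(\xi)=\bar g_t+\mu(\xi-\bar x_t)\ \text{ near }\bar x_t,\qquad\nabla\psi(\xi)=\xi/\theta\ \text{ near }0.\tag{13}$$

Replacing $\psi$ by $R^2\psi(\cdot/R)$ and $A_j$ by $RA_j$ leaves $\bar q$ unchanged. We may therefore assume that the second formula in (13) holds on the unit ball.

*Step 2: the additional coordinate.* Let $a=\sqrt\mu$. Set $\bar\beta_0=\beta$ in the known-$m$ variant, and $\bar\beta_0=(\sqrt\theta-1)/(\sqrt\theta+1)\le\beta$ otherwise. Define

$$\bar v_0=1,\qquad\bar v_1=1-(1+\bar\beta_0)\mu,\qquad\bar v_{t+1}=(1-\mu)\big((1+\beta)\bar v_t-\beta\bar v_{t-1}\big).$$

This recurrence has the double root $1-a$, and $1-a<\bar v_1<1$. Hence $\bar v_t=(1+bt)(1-a)^t$ for some $b>0$. In particular, $0<\bar v_{t+1}/\bar v_t\le\bar v_1<1$.

Let $4\epsilon=\min_{0\le k\le2}(\bar v_k-\bar v_{k+1})$. Fix a smooth function $\Gamma$ on $\mathbb R^{2n+1}$ that equals one on the ball of radius $\epsilon$ and vanishes outside the ball of radius $2\epsilon$. Put

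$$b_1=-\bar y_2,\qquad b_2=(1+\beta)\bar y_2-\nabla\psi\big((1+\beta)\bar y_2\big)-\bar y_3.$$

For a large scale $\Lambda$, define

$$f(\xi,v)=\psi(\xi)+\frac\mu2v^2+\frac{1/\theta-\mu}2(v-\Lambda)_+^2+\sum_{k=1}^2\Gamma\Big(\frac\xi\Lambda,\frac v\Lambda-\bar v_k\Big)\langle b_k,\xi\rangle.$$

The last sum is $\Lambda$ times a fixed smooth, compactly supported function of $(\xi,v)/\Lambda$. Its Hessian therefore has norm at most $C/\Lambda$ for some constant $C$. Since $\kappa>1+M/\mu$, we have $f\in\mathcal F(\kappa m,m)$ with $m=\mu-C/\Lambda$ once $\Lambda$ is large. The sum vanishes near the origin, so $x^\star=0$.

*Step 3: entering the cycle.* Take any $x_0$ within distance $1/\Lambda$ of $(0,\Lambda+1)$, and write $x_t=(\xi_t,v_t)$. All $O(\cdot)$ bounds below are uniform in $x_0$, the probe and $t$.

On the probe cube, $f$ is quadratic with Hessian $I/\theta$. Thus $L_0=1$ and $\beta_0=\bar\beta_0+O(1/\Lambda)$.

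For $t\le3$, induction gives

$$\xi_t=O(1),\qquad v_t=\Lambda\bar v_t+O(1),\qquad\nabla f(x_t)=\mu x_t+O(1).$$

Indeed, each of the first three steps has length of order $\Lambda$, so all its quotients equal $\mu+O(1/\Lambda)<1/\theta$. Each such step therefore leaves $L_{t+1}=1$ and $m_{t+1}=\mu+O(1/\Lambda)$, which continues the induction. Since $m\le m_t\le m_1$, we also have $\beta_t=\beta+O(1/\Lambda)$ for all $t\ge1$ with $L_t=1$.

For $k=1,2$, the point $x_k$ lies in the region where the $k$-th cutoff equals one and the other vanishes. There the first block of $\nabla f$ is $\nabla\psi(\xi_k)+b_k$. We have $\xi_0,\xi_1=O(1/\Lambda)$, and the first block of $y_1$ is also $O(1/\Lambda)$. By the choice of $b_1$ and $b_2$, the first blocks of $y_2$ and $y_3$ are therefore $\bar y_2+O(1/\Lambda)$ and $\bar y_3+O(1/\Lambda)$.

*Step 4: staying near the cycle.* Divide the last coordinate of $y_t$ by $\Lambda$, subtract the bounded sequence $(\bar y_t,(1-\mu)\bar v_{t-1})$, and call the result $e_t$. Step 3 gives $e_2,e_3=O(1/\Lambda)$.

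Suppose $t\ge3$, $L_t=1$, and $e_{t-1},e_t$ are smaller than a suitable constant independent of $t$ and $\Lambda$. Then both cutoffs vanish near $x_t$, we have $v_t<\Lambda$, and the first formula in (13) applies to $\xi_t$. Consequently

$$e_{t+1}=(1-\mu)\big((1+\beta)e_t-\beta e_{t-1}\big)+O(1/\Lambda).$$

The homogeneous recurrence has the double root $1-a$, so its impulse response is summable. Hence $e_{t+1}=O(1/\Lambda)$, with a uniform constant, for as long as these conditions have held.

It remains to check that $L_{t+1}=1$. Between $x_t$ and $x_{t+1}$, the first block has quotient $\bar q+O(1/\Lambda)$. The last coordinate has quotient $\mu$, unless it does not move. Each of $r$, $c^2$ and $\ell$ is a ratio of sums over the two blocks, so it is at most the larger of its two block values. Thus $q(x_{t+1},x_t)<1/\theta$ for large $\Lambda$, and $L_{t+1}=1$.

For large $\Lambda$, the induction therefore continues indefinitely, and $\xi_t=\bar x_t+O(1/\Lambda)$ for all $t\ge3$. Since $\|\bar x_t\|$ is a positive constant, $\liminf_t\|x_t-x^\star\|>0$. □
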